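# Optimal Exploitation of Clustering Information That May Be Irrelevant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed stochastic bandit with historical observations and side information of unknown quality, such as a clustering of the arms. It is known that regret $B$ under a correct clustering forces regret of order $\min\{T,KT/B\}$ under an adversarial one. We show that this price disappears, up to logarithmic factors, when poor side information is merely irrelevant, that is, attached to the arms at random. Our algorithm PMETA wraps any elimination algorithm that uses the side information. It keeps that algorithm's regret bound when the information is correct. When the information is irrelevant, it keeps the gap-dependent bound of an algorithm that uses only the history, for every vector of means. The result covers clusterings, linear features, Lipschitz embeddings and predicted rewards. We also treat clusterings of intermediate quality. Suppose that each label of a balanced, well-separated clustering into $C$ clusters is redrawn with an unknown probability $q$. Our algorithm NMETA then has regret $\tilde O(\sqrt{(C+K/C+qK)T})$, which matches a lower bound for algorithms that know $q$.

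## 1 Introduction

In applications of multi-armed bandits, the arms often arrive with a description. Products have categories, treatments have features, and web servers have domain names. The description may reveal which arms are good, or it may have nothing to do with the rewards. Bouneffouf et al. (2019) asked for an algorithm that takes full advantage of a good clustering and disregards a poor one. Their META algorithm behaves this way on a server selection task, where the good clustering groups servers by latency and the poor one groups them by domain name. Its guarantee, however, is only sublinear regret under a drift assumption.

The theory of model selection suggests that their goal is out of reach. With $\sqrt K$ clusters of $\sqrt K$ arms, a good clustering allows regret about $K^{1/4}\sqrt T$. By the argument of Lattimore (2015), any algorithm with this rate has regret $K^{3/4}\sqrt T$ on some other instance when $T$ is large. Ignoring the clustering would have cost only $K^{1/2}\sqrt T$.

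The clustering in this lower bound is deceptive: it describes every arm correctly except the best one. A clustering by an unrelated attribute fails differently, since it says nothing about any arm. We prove that this second kind of failure costs only logarithmic factors. In the example, one algorithm has regret $\tilde O(K^{1/4}\sqrt T)$ for a good clustering, $\tilde O(K^{1/2}\sqrt T)$ for an irrelevant one, and $\tilde O(K^{3/4}\sqrt T)$ for an adversarial one. The first two rates are optimal, and the third is optimal given the first.

The difficulty is that high rewards are weak evidence of a good clustering. An algorithm that follows a meaningless clustering can lead for a long time simply because it concentrates on few arms. We therefore compare it with *placebos*, which are copies of the same algorithm run on shuffled side information. The comparison turns out to be affordable and decisive whenever further exploration would be too costly.

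## 2 Related Work

Clustered arms were studied by Pandey, Chakrabarti and Agarwal (2007), history by Shivaswamy and Joachims (2012), and their combination by Bouneffouf et al. (2019). Carlsson, Dubhashi and Johansson (2021) bound the regret of two-level Thompson sampling by the number of clusters and the size of the optimal cluster, assuming that the clustering is good. Methods that combine bandit algorithms (Agarwal et al. 2017; Pacchiano et al. 2020; Arora, Marinov and Mohri 2021) are subject to worst-case trade-offs (Lattimore 2015; Marinov and Zimmert 2021). Related trade-offs hold for biased history (Cheung and Lyu 2024) and for best-arm identification with advice (arXiv:2612.46213).

The closest positive result is due to Ghosh, Chowdhury and Gopalan (2017), who test for linearity and then choose between a linear and an unstructured algorithm. Their fallback guarantee requires the rewards to be far from linear on most arms. Cutkosky et al. (2022) obtain free hints from the geometry of the unit ball. Choo et al. (2024) test advice in online matching with random arrivals.

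Relative to these works, we give 1) a fallback guarantee with no condition on the means, 2) a black-box reduction for general side information, 3) optimal adaptation to label noise, and 4) lower bounds showing that two of the reduction's hypotheses cannot be dropped.

We borrow Monte Carlo permutation tests (Dwass 1957), the image of a line-up (Buja et al. 2009), phased elimination (Auer and Ortner 2010), and a reward budget as in conservative bandits (Wu et al. 2016). Lemma 3 adapts the arm-swapping argument of Simchowitz, Jamieson and Recht (2017).

## 3 Problem Setting

**Classical Bandit with History:** There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $k$ has Bernoulli rewards with mean $\theta_k\in[1/4,3/4]$. Rewards $r\in[0,1]$ reduce to this case, at the cost of a factor two, by drawing a Bernoulli variable with mean $1/4+r/2$. The learner is given a fixed number $H_k\ge0$ of independent historical rewards of arm $k$.

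Fix a best arm $k^*$, with mean $\theta^*$. The gap of arm $k$ is $\Delta_k=\theta^*-\theta_k$. The regret of a set of rounds is the sum of the gaps of the arms pulled in them, and $R(T)$ is the regret of all rounds.

**Conventions:** A *dyadic* number is an integer power of two. Let $L=\lceil c_0\log T\rceil$, where $c_0$ is a sufficiently large constant depending only on the constants $a$ and $\kappa$ below. Constants in $O(\cdot)$ may depend on $a$ and $\kappa$, but not on $c_0$. The notation $\tilde O$ also hides powers of $\log T$.

Each call of a subroutine has its own random bits and reward streams. Its outcome is thus defined even if the call is cut short or never reached. We use polynomially many concentration bounds, each failing with probability $e^{-\Omega(L)}$. These failures add $O(1)$ to the expected regret, so we bound the regret on the event that none occurs. Probabilities are never conditioned on this event.

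**Elimination:** Put $h(\eta)=L/\eta^2$. For a set $Y$ of arms and a dyadic $\epsilon$, the procedure $\mathrm{ELIM}(Y,\epsilon)$ starts with all of $Y$ active and runs phases $\eta=1,\frac12,\dots,\epsilon$. In phase $\eta$ it estimates each active arm from $h(\eta)$ pulls. It then discards the arms whose estimate is more than $3\eta/4$ below the highest. It returns the survivors, or all of $Y$ if $\epsilon>1$.

By Hoeffding's inequality, the estimates of phase $\eta$ are accurate to $\eta/8$. Summing over the phases gives the following standard fact.

**Fact 1.** *Measure gaps and regret from the best arm of $Y$. Arms active in phase $\eta$ have gap at most $2\eta$. The output contains every arm of $Y$ with gap at most $\epsilon/2$ and no arm with gap above $\epsilon$. The procedure makes at most $2L|Y|/\epsilon^2$ pulls and has regret at most $4L|Y|/\epsilon$.*

**Baseline:** HELIM uses the history and ignores the side information. It runs ELIM on all arms until it has completed a phase with $\eta\le1/T$, and then keeps pulling a survivor. In phase $\eta$, arms with $H_k\ge h(\eta)$ are estimated from their history. Only the set $Q_\eta$ of the other active arms is pulled. Define
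$$W=\max_{\eta\le1\text{ dyadic}}\ \min\Big\{T\eta,\ \frac L\eta\,\big|\{k\ne k^*:\Delta_k\le2\eta,\ H_k<h(\eta)\}\big|\Big\}.$$
There are at most $L$ phases and each has regret at most $2W$, so HELIM has regret $O(LW+1)$. This contains the usual worst-case and gap-dependent bounds, because
$$W\le\min\Big\{\sqrt{LKT},\ \sum_{k\ne k^*:\ H_k\Delta_k^2<4L}\frac{2L}{\Delta_k}\Big\}.$$

**Side Information:** Side information consists of $K$ records, such as cluster labels or feature vectors, and a bijection $\pi$ that attaches them to the arms. It is *irrelevant* if $\pi$ is uniformly random and independent of everything else. The means, the history counts and the list of records remain arbitrary. Records drawn i.i.d. from any distribution, independently of the arms, are an example.

A *screening rule* $\mathcal A$ takes an accuracy $\epsilon$, pulls arms, and returns a set $G$ of arms together with one arm $v$, its *nominee*. It addresses arms only through their records and does not read the history. It can therefore be run with any bijection $\sigma$, and we write $\mathcal A_\sigma(\epsilon)$ for that run.

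Fix a dyadic constant $a\ge1$. The side information is *$n$-correct* if the following holds for each dyadic $\epsilon\in[\sqrt{n/T},1]$ with probability at least $1-T^{-3}$. The run $\mathcal A_\pi(\epsilon)$ halts within $n/\epsilon^2$ pulls, has regret at most $n/\epsilon$, and satisfies
$$\{k:\Delta_k\le\epsilon/a\}\subseteq G\subseteq\{k:\Delta_k\le\epsilon\},\qquad \Delta_v\le\frac{\epsilon}{2a}.\tag{1}$$
This is the usual guarantee of an elimination algorithm with regret of order $\sqrt{nT}$. We assume nothing about the rule when the side information is not correct.

**Clusterings:** Let $c(k)\in\{1,\dots,C\}$ be the cluster of arm $k$. Let $i^*=c(k^*)$ be the optimal cluster and $\underline\theta$ its lowest mean. For a dyadic constant $\kappa\ge1$, the clustering is *$\kappa$-separated* if
$$\Delta_k\le\kappa(\underline\theta-\theta_k)\quad\text{whenever }c(k)\ne i^*.\tag{2}$$
This is a quantitative form of the tight clustering of Bouneffouf et al. (2019). As in Carlsson, Dubhashi and Johansson (2021), it bounds the width of the optimal cluster by its distance to the others. Write $\delta_i=\underline\theta-\max_{c(k)=i}\theta_k$ for that distance. The clustering is *strongly $\kappa$-separated* if $\Delta_k\le\kappa\delta_{c(k)}$ whenever $c(k)\ne i^*$.

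## 4 PMETA for Irrelevant Side Information

PMETA (placebo META) receives a screening rule and an integer $n$ with $L\le n\le K$. For $n>K$ there is nothing to gain, and we run HELIM alone. Set
$$B=\sqrt{nT},\qquad\Gamma=L^4B,$$
and let $\epsilon_0$ be the smallest dyadic number that is at least $\sqrt{n/T}$.

PMETA follows HELIM, which uses only its own observations. Before phase $\eta$ it computes $Q=Q_\eta$ and the length $t=\min\{T,|Q|h(\eta)\}$. The phase is *expensive* if $t\eta>B$. Before an expensive phase, PMETA looks for a reason to stop exploring.

> **Algorithm 1: PMETA.** For each phase $\eta$ of HELIM:
>
> 1. If the phase is expensive and the guard has not tripped:
>    - If $t<T$, call $\mathrm{TEST}(Q,t,\epsilon)$ for the dyadic $\epsilon\in[B/t,\eta]$ in decreasing order, until a call accepts.
>    - If $t=T$ or a call accepted, run TRUST for all remaining rounds.
> 2. Play phase $\eta$ of HELIM.
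>
> TRUST runs $\mathcal A_\pi(\epsilon_0)$ and then keeps pulling its nominee.

**The Guard:** Let $\lambda_\eta$ be the highest estimate of the preceding phase of HELIM minus $\eta/4$, with $\lambda_1=0$. Then $0\le\theta^*-\lambda_\eta\le\eta$. Rounds spent in TEST or TRUST are *guarded*. The algorithm keeps the sum, over all guarded rounds, of $\lambda_\eta$ minus the reward received. The guard *trips* when this sum exceeds $\Gamma$. The current subroutine is then abandoned, and HELIM continues alone.

> **Algorithm 2: $\mathrm{TEST}(Q,t,\epsilon)$.** Put $M=\lceil T/t\rceil$ and $N=n/\epsilon^2$.
>
> 1. Let $\pi_1=\pi$, and draw $\pi_2,\dots,\pi_M$ independently and uniformly. Advance the runs $\mathcal A_{\pi_j}(\epsilon)$ for $N$ steps, with one pull per run in each step. A run that has halted pulls its nominee. After each step, drop every run whose total reward is more than $4n/\epsilon$ below that of the leading run. At the end, drop the runs that have not halted. Reject if no run remains.
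> 2. Apply ELIM with accuracy $\epsilon/(2a)$ to the set of nominees of the remaining runs. The survivor $g$ with the smallest arm index is the *champion*.
> 3. Draw a uniform subset $X\subseteq Q$ of size $\min\{|Q|,\lceil B\epsilon\rceil\}$. The *decoys* are the arms of $X$ discarded by $\mathrm{ELIM}(X\cup\{g\},2\epsilon)$.
> 4. A remaining run *passes* if its set $G$ contains the champion and no decoy. Accept if run 1 passes and at most $L$ runs pass.

**Regret Analysis:** The same algorithm satisfies three guarantees.

**Theorem 2 (Irrelevant Side Information).** *For every screening rule, all means and all history counts, PMETA satisfies the following.*

- *(a) If the side information is $n$-correct, then $\mathbb E[R(T)]=\tilde O(1+\min\{\sqrt{nT},W\})$.*
- *(b) If it is irrelevant, then $\mathbb E[R(T)]=\tilde O(1+W)$, and in particular $\mathbb E[R(T)]=\tilde O(\sqrt{KT})$. The expectation includes the draw of $\pi$.*
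- *(c) For arbitrary side information, $\mathbb E[R(T)]=\tilde O(KT/\sqrt{nT})$.*

**Intuition behind Theorem 2:** The baseline's bound allows regret $t\eta$ for the next phase, whereas skipping the phase by mistake can cost $T\eta$. A false acceptance probability of about $t/T$ is therefore harmless, and $M\approx T/t$ placebos achieve it.

Now suppose that the side information is correct, and that the phase would cost far more than $B$ because many of its arms have gap about $\epsilon$. Each placebo costs $n/\epsilon$, and $Mn/\epsilon=O(B)$, so the test is affordable. Such a phase contains far more than $nM$ of these arms, while a placebo has time to examine only about $n$ of them. A placebo therefore rarely picks the champion out of the line-up, whereas the real run does.

*Proof.* Step 1 records the basic bounds, and Step 2 proves (b) and (c). Steps 3 to 5 show that, for correct side information, the test is cheap and accepts before any costly phase. Step 6 proves (a).

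**Step 1: Basic bounds.** In an expensive phase, $nT<(t\eta)^2\le TL|Q|$, so $|Q|\ge2$. Hence $|Q|\le2|Q\setminus\{k^*\}|$, and
$$B<t\eta\le2W,\qquad t\eta^2\le LK,\qquad\eta<LK/B.\tag{3}$$
In a call of TEST we have $\epsilon\ge B/t$ and $t\le T$, so
$$nM\le2B^2/t\le2B\epsilon,\qquad B/\epsilon\le t.\tag{4}$$
By Fact 1 and $L\le n$, the call lasts $O(nM/\epsilon^2+LB/\epsilon)=O(Lt)$ rounds.

Let $\tau_\eta$ be the number of guarded rounds spent in line 1 of Algorithm 1 for phase $\eta$. The gap in such a round splits as
$$\theta^*-\theta_k=(\theta^*-\lambda_\eta)+(\lambda_\eta-r)+(r-\theta_k),$$
where $r$ is the reward. The middle terms sum to at most $\Gamma+1$. By Azuma's inequality, all partial sums of the last terms have absolute value at most $\sqrt{LT}\le B$. Therefore
$$\text{regret of the guarded rounds}\ \le\ \sum_\eta\eta\,\tau_\eta+2\Gamma.\tag{5}$$
The same splitting shows that the guard does not trip while this regret is at most $\Gamma-B$.

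**Step 2: Parts (b) and (c).** If no phase is expensive, PMETA coincides with HELIM. Otherwise $\Gamma\le2L^4W$ by (3). It remains to bound the sum in (5).

By (3), this sum is always at most $LKT/B$. Since $n\le K$, we also have $W\le\sqrt L\,KT/B$. This proves (c).

For (b), condition on the observations of HELIM. They determine every $Q_\eta$ and are independent of $\pi$. In any one call of TEST, considered whether or not it is reached, the bijections $\pi_1,\dots,\pi_M$ are then i.i.d. The rule for passing treats the runs symmetrically. If $S$ is the number of runs that pass, it follows that
$$\Pr[\text{accept}]=\frac1M\,\mathbb E\big[S\,\mathbf 1\{S\le L\}\big]\le\frac{Lt}T.$$
A phase has at most $L$ calls, so
$$\mathbb E[\tau_\eta]\le L\cdot O(Lt)+T\cdot L\cdot\frac{Lt}T=O(L^2t).$$
This bound also holds when $t=T$. By (3), $\eta\,\mathbb E[\tau_\eta]=O(L^2W)$. Summing over the phases proves (b).

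**Step 3: The real run passes, and the test is cheap.** From now on the side information is $n$-correct. There are $O(\log^2T)$ runs of $\mathcal A_\pi$, so we may assume that all of them meet their guarantees.

Fix a call of TEST. Including the pulls of its nominee, run 1 has regret at most $2n/\epsilon$. For each run and each step, the total reward differs from the sum of the pulled means by at most $\sqrt{LN}\le n/\epsilon$. After $s$ steps, run 1 therefore has reward at least $s\theta^*-3n/\epsilon$, and no run has more than $s\theta^*+n/\epsilon$. So run 1 is never dropped.

A run that survives step $s$ has reward at least $s\theta^*-7n/\epsilon$, and hence regret at most $8n/\epsilon$. By (4), line 1 of the test has regret at most $M(8n/\epsilon+1)=O(B)$.

The nominee of run 1 has gap at most $\epsilon/(2a)$, so $\Delta_g\le\epsilon/a$. Both calls of ELIM thus act on sets containing an arm of gap at most $\epsilon$. By Fact 1 and (4), their regret is $O(LB)$. Fact 1 also shows that every decoy has gap above $\epsilon$, and that every arm of $X$ with gap above $3\epsilon$ is a decoy. By (1), run 1 passes.

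There are at most $L^2$ calls of TEST, and TRUST has regret at most $n/\epsilon_0+T\epsilon_0/2\le2B$. The guarded rounds therefore have regret $O(L^3B)\le\Gamma-B$, and the guard never trips.

**Step 4: A costly phase supplies many decoys.** Let $\bar\Delta$ be the average gap in $Q$. Call an expensive phase with $t<T$ *wasteful* if its regret $t\bar\Delta$ exceeds $\Gamma$. We claim that a wasteful phase has a dyadic $\epsilon^\circ\in[B/t,\eta]$ such that, in each call with $\epsilon\ge\epsilon^\circ$,
$$\big|\{k\in X:4\epsilon^\circ<\Delta_k\le8\epsilon^\circ\}\big|\ge L^2nM/64.\tag{6}$$
This claim does not depend on the side information.

Arms with gap at most $8B/t$ contribute at most $8B$ to $t\bar\Delta$. The other gaps are covered by the at most $L$ bands $(4\epsilon,8\epsilon]$ with $\epsilon\in[B/t,\eta]$ dyadic. Hence some band, at a scale $\epsilon^\circ$, contains a fraction $\rho$ of $Q$ with
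$$\rho\,t\,\epsilon^\circ\ge L^3B/16.$$
Using $|Q|=t\eta^2/L$ and $\eta\ge\epsilon^\circ\ge B/t$, we obtain
$$\rho|Q|\ge\frac{L^2B^2}{16\,t},\qquad\rho B\epsilon^\circ\ge\frac{L^3B^2}{16\,t}.$$
By (4), the left side of (6) has mean at least $L^2nM/32$. The Chernoff bound for sampling without replacement gives (6).

**Step 5: Few placebos pass.** We need the following lemma.

**Lemma 3.** *Let $Z$ be a set of $z\ge1$ arms. Let $k\notin Z$ and $D>0$ satisfy $|\theta_k-\theta_l|\le D$ for all $l\in Z$. Run any screening rule with a uniformly random bijection, for at most $N$ pulls. Let $F$ be the event that it halts with $k\in G$ and $G\cap Z=\emptyset$. Then*
$$\Pr[F]\le\frac{60LND^2+3}{z}+2e^{-L/32}.$$

*Proof of Lemma 3.* Put $u=1/(16LD^2)$. An arm becomes *heavy* when the run requests a pull that brings that arm's count above $u$. At most $N/u$ arms become heavy.

Fix $l\in Z$. Let $\omega$ be an initial segment of the transcript, ending with a request or with the output. Let $\omega'$ be the same segment with the names $k$ and $l$ exchanged. Because the bijection is uniform, the probability of the run's choices given the rewards is invariant under renaming arms. Thus $\log(\Pr[\omega']/\Pr[\omega])$ is a sum of one log-likelihood ratio for each reward of $k$ or $l$ in $\omega$.

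Each term has absolute value at most $4D$ and mean at least $-6D^2$. Apply Hoeffding's maximal inequality to the first $\lfloor u\rfloor$ rewards of one of the two arms. Except with probability $e^{-L/32}$, all partial sums are at least $-\frac14-6D^2u\ge-\frac12$. Consequently,
$$\Pr[E]\le e\Pr[E']+2e^{-L/32}$$
whenever $E$ is a disjoint union of segments with at most $u$ rewards from each of $k$ and $l$. Here $E'$ is the image of $E$ under the exchange.

Let $E$ be the event that either $k$ becomes heavy while $l$ is not yet heavy, or $F$ occurs and neither becomes heavy. Let $F_l$ be the event that the run halts with $G\cap(Z\cup\{k\})=\{l\}$. Then
$$F\subseteq E\cup\{l\text{ heavy}\},\qquad E'\subseteq\{l\text{ heavy}\}\cup F_l.$$
It follows that
$$\Pr[F]\le(1+e)\Pr[l\text{ heavy}]+e\Pr[F_l]+2e^{-L/32}.$$
Now average over $l\in Z$. The events $F_l$ are disjoint and $\sum_l\Pr[l\text{ heavy}]\le N/u$, which gives the lemma. ∎

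Consider the call at scale $\epsilon=\epsilon^\circ$ in a wasteful phase. Condition on $X$, which is independent of the placebos, and let $Z$ be the set in (6). By Step 3, all arms of $Z$ are decoys.

Fix an arm $k$ with $\Delta_k\le\epsilon$. Apply Lemma 3 with $D=8\epsilon$ to each placebo, continued as if it were never dropped. This gives
$$\Pr[F]=O\Big(\frac{Ln}{L^2nM}\Big)+2e^{-L/32}\le\frac1M.$$
The continued placebos are independent. The probability that $F$ occurs for $L$ or more of them is thus at most $\binom ML M^{-L}\le1/L!$. A union bound over $k$ covers the champion, although the champion depends on the placebos. So at most $L-1$ placebos pass. Since run 1 passes, the call accepts.

**Step 6: Part (a).** The guard never trips, so TRUST, once started, lasts until the horizon. By Step 5, PMETA never plays a wasteful phase. It also never plays an expensive phase with $t=T$. A phase that is not expensive costs at most $2t\eta\le2B$.

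Every phase that is played therefore costs at most $\Gamma$. Together with Step 3, this gives regret $O(L^5B)$. Finally, either some phase is expensive and $B\le2W$, or PMETA coincides with HELIM. This proves (a). ∎

The theorem applies to the standard forms of side information.

**Corollary 4.** *In each case below, one algorithm has the stated regret when the stated condition holds, and regret $\tilde O(1+W)$ for all means when the records are irrelevant.*

1. *Cluster labels: $\tilde O(\sqrt{(C+m)T})$ if the clustering is strongly $\kappa$-separated and the optimal cluster has at most $m$ arms.*
2. *Features $x_k\in\mathbb R^d$: $\tilde O(\sqrt{dT})$ if $\theta_k$ is linear in $x_k$.*
3. *Points $x_k\in[0,1]^p$, for a constant $p$: $\tilde O(T^{(p+1)/(p+2)})$ if $\theta_k$ is 1-Lipschitz in $x_k$.*
4. *Predictions $x_k\in\mathbb R$, such as averages from an untrusted log: $\tilde O(\xi T+\sqrt T)$ if $|x_k-\theta_k|\le\xi$ for all $k$.*

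*The parameters $\kappa$, $m$ and $\xi$ are inputs.*

*Proof.* It suffices to construct the set $G$ in (1). A second run at accuracy $\epsilon/(2a)$ then supplies a nominee, at a constant factor in cost.

In case 1, choose one representative per cluster. Run ELIM on the representatives with accuracy $\epsilon/\kappa$, stopping early if only one is left. If one is left, return the output of ELIM on its cluster with accuracy $\epsilon$. Otherwise return the union of the surviving clusters.

The representative of $i^*$ is a best representative. Let $d_i$ be its advantage over the representative of $i\ne i^*$. Both $d_i$ and every gap in cluster $i$ lie in $[\delta_i,\kappa\delta_i]$, and every gap in cluster $i^*$ is at most $\kappa\delta_i$. Fact 1 now gives (1) with $a=2\kappa^2$. While two or more representatives are active in phase $\eta$, all active ones have gap at most $2\kappa\eta$. Hence $n=O(L(C+m))$ suffices.

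In the other cases, run ELIM on all arms with $a=2$, and change only how the estimates of accuracy $\eta/8$ are obtained. Only active arms are pulled.

- In case 2, any finite subset of $\mathbb R^d$ has a design with $\tilde O(d)$ support points whose second-moment matrix $V$ satisfies $x^\top V^{+}x\le2d$ on the set (Lattimore, Szepesvári and Weisz 2020). Pull a support point of weight $w$ exactly $\lceil2dw\,h(\eta)\rceil$ times and use least squares. This gives $n=\tilde O(d)$.
- In case 3, take a grid with cells of diameter at most $\eta/16$, and pull one active arm per occupied cell $4h(\eta)$ times. This gives $n=O(LT^{p/(p+2)})$.
- In case 4, use $x_k$ as the estimate. This is accurate enough if $n\ge1024\,\xi^2T$. ∎

## 5 NMETA for Noisy Clustering

We now let the quality of the clustering vary continuously. There is a hidden clustering $c$, and $m=K/C$ is an integer. Independently for each arm, the learner sees the label $c(k)$ with probability $1-q$, and a uniform label from $\{1,\dots,C\}$ otherwise. The learner knows $\kappa$ but not $q$.

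NMETA (noise-adaptive META) is Algorithm 1 with $n=L^2(C+m)$ and the two subroutines below. Only the rounds of TRUST are guarded. As before, we run HELIM alone if $n>K$. We may therefore assume that $m\ge L^2$.

> **Algorithm 3: Subroutines of NMETA.**
>
> $\mathrm{TEST}(Q,t,\epsilon)$:
> 1. Define $M$ and draw $X$ as in Algorithm 2. Let $Y=\mathrm{ELIM}(X,16\epsilon)$. Reject if $|Y|<LCM$.
> 2. Estimate each arm of $Y$ from $h(\epsilon/\kappa)$ pulls. Let $Z$ consist of the $LCM$ arms with the lowest estimates, with ties broken by arm index.
> 3. Accept if one of the $C$ labels does not occur in $Z$.
>
> TRUST:
> 1. Put each arm in a set $P$ independently with probability $L/m$.
> 2. Run $\mathrm{ELIM}(P,\epsilon_0)$, stopping as soon as at most $4L$ arms are active. Keep all survivors, or any $4L$ of them if there are more.
> 3. Let $U$ consist of the kept arms and those of their observed clusters that have at most $4m$ members. Run $\mathrm{ELIM}(U,\epsilon_0)$ and keep pulling a survivor.

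**Theorem 5 (Noisy Clustering).**

- *(a) Suppose that the hidden clustering is $\kappa$-separated and its optimal cluster has between $m$ and $2m$ arms. Then for every $q\in[0,1]$, NMETA satisfies*
$$\mathbb E[R(T)]=\tilde O\Big(\sqrt{(C+K/C+qK)\,T}\Big).$$
- *(b) For arbitrary means, an arbitrary hidden clustering and $q>0$, it satisfies $\mathbb E[R(T)]=\tilde O(1+W/q)$.*

**Intuition behind Theorem 5:** The best arm is mislabeled with probability about $q$. The baseline should therefore run until its phases have length about $qT$, which costs $\sqrt{qKT}$. A label that is missing from many bad arms certifies that this point has been reached.

*Proof.* Step 1 shows that TRUST does not start too early, and proves (b). Step 2 bounds the regret before TRUST starts, and Step 3 bounds the rest.

**Step 1: No early acceptance.** The set $Z$ is chosen without looking at labels. If $t<qT$, a call therefore accepts with probability at most $C(1-q/C)^{LCM}\le Ce^{-L}$. So TRUST starts only in a phase with $t\ge qT$. By (3) and (5), its regret is at most
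$$T\eta+2\Gamma\le\min\big\{2W/q,\ \sqrt{LKT/q}\big\}+2\Gamma.\tag{7}$$

Let $\Delta_X$ be the smallest gap in $X$. By Fact 1, a call lasts $O(LB/\epsilon)$ rounds and has regret
$$O(LB+LB\Delta_X/\epsilon)=O(LB+Lt\Delta_X)=O(Lt\eta).\tag{8}$$
Together with (3) and the bound for HELIM, (7) and (8) prove (b).

**Step 2: Before TRUST.** A phase that is not expensive costs at most $2B$, and an expensive phase with $t=T$ starts TRUST at once. In an expensive phase with $t<T$ that is not wasteful, $t\,\mathbb E[\Delta_X]\le t\bar\Delta\le\Gamma$. By (8), this phase and its tests cost $\tilde O(B)$ in expectation.

Now take a wasteful phase, with $\epsilon^\circ$ as in (6). Every call with $\epsilon\ge\epsilon^\circ$ has $\Delta_X\le8\epsilon$, and so costs $O(LB)$.

In the call at $\epsilon^\circ$, all arms counted in (6) belong to $Y$. At least $L^2nM/64-2m\ge LCM$ of them lie outside the hidden optimal cluster. By (2), their means are at most $\underline\theta-4\epsilon^\circ/\kappa$. The estimates are accurate to $\epsilon^\circ/(8\kappa)$, so $Z$ contains no arm of the hidden optimal cluster.

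Each arm of $Z$ thus shows the label $i^*$ with probability $q/C$. The call rejects with probability at most $qLM\le2qLT/t$. If it rejects, the remaining calls and the phase itself cost $O(L^2t\eta)$ by (8). The expected extra cost is
$$O(L^3)\min\{t\eta,\ qT\eta\}\le O(L^3)\sqrt{qT\,t\eta^2}\le O(L^3)\sqrt{qLKT}.$$
Summing over the phases gives $\tilde O(B+\sqrt{qKT})$.

**Step 3: During and after TRUST.** By Chernoff bounds, $|P|\le2LC$, the set $P$ contains between $1$ and $4L$ arms of the hidden optimal cluster, and at most $4m$ arms show the label $i^*$. Fix a best arm $b$ of $P$ that lies in the hidden optimal cluster.

Suppose that more than $4L$ arms are active in a phase $\eta'$ of $\mathrm{ELIM}(P,\epsilon_0)$. One of them lies outside the optimal cluster and has mean at least $\underline\theta-2\eta'$. By (2), its gap is at most $2\kappa\eta'$. All active arms then have gap $O(\eta')$. Line 2 of TRUST therefore costs $O(L|P|/\epsilon_0)=O(B)$. Since $|U|=O(Lm)$, line 3 costs $O(L^2m/\epsilon_0+T\epsilon_0)=O(B)$ relative to the best arm of $U$.

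If more than $4L$ arms survive line 2, the same argument shows that they all have gap $O(\epsilon_0)$. Otherwise $b$ is kept, and $k^*\in U$ unless the label of $b$ or of $k^*$ was redrawn. This exception has probability at most $2q$, because $P$ is independent of the labels.

Outside the exception, TRUST costs $O(B)$ and the guard does not trip. On the exception, we use (7) and add $O(LW+1)$ for a possible return to HELIM. The expected contribution is at most
$$2q\big(\sqrt{LKT/q}+2\Gamma+O(LW+1)\big)=\tilde O(B+\sqrt{qKT}).$$
This proves (a). ∎

**Comparing Theorems 2 and 5:** Theorem 2 accepts any screening rule, but improves on the adversarial trade-off only when the side information is fully correct or fully irrelevant. Theorem 5 is specific to clusterings whose optimal cluster has about the average size. In return, it needs only the weaker separation condition (2) and covers every noise level.

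## 6 Lower Bounds

In this section there is no history, $K\ge8$ is even, and $C\ge2$ divides $K$. Part (a) below is a version of the trade-off of Lattimore (2015), and the other parts reuse its proof.

**Theorem 6.**

- *(a) Fix $C$ clusters of equal size. An algorithm with regret at most $B$ whenever the means are constant on clusters has regret $\Omega(\min\{T,KT/B\})$ on some instance.*
- *(b) Let the side information be the name of one arm. Suppose that an algorithm has regret at most $B$ whenever the named arm is optimal. Then on some instance it has regret $\Omega(\min\{T,KT/B\})$ when the name is uniformly random.*
- *(c) Let $\kappa\ge2$, and let $q=0$ or $q\ge K/T$. Every algorithm, even one that knows $q$, has regret $\Omega(\sqrt{(C+K/C+qK)T})$ on some instance covered by Theorem 5(a).*

Part (a) shows that Theorem 2(c) is tight, so the random assignment in Theorem 2(b) cannot be dropped. Part (b) shows that the left inclusion in (1) cannot be dropped either. Side information that finds one good arm has a price even when its only failure is irrelevance.

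*Proof.* Let $0<\gamma\le1/8$, and let $V$ be a set of arms with $K/2\le|V|<K$. Let $\theta$ have mean $1/2$ on $V$ and $1/2+\gamma$ elsewhere. For $k\in V$, let $\theta^k$ be obtained by raising arm $k$ to $1/2+2\gamma$. Give the side information the same law under all these instances, and write $\mathrm{Reg}$ for expected regret. We claim that
$$\mathrm{Reg}(\theta)\le\frac K{128\gamma}\quad\Longrightarrow\quad\frac1{|V|}\sum_{k\in V}\mathrm{Reg}(\theta^k)\ge\frac{\gamma T}4.\tag{9}$$

Under the hypothesis, an arm of $V$ is pulled at most $1/(64\gamma^2)$ times on average under $\theta$. Each pull of $k$ adds at most $16\gamma^2$ to the KL divergence between the transcripts under $\theta$ and $\theta^k$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{1/8}$. Under $\theta^k$, arm $k$ is thus pulled at most $T/|V|+T\sqrt{1/8}\le3T/4$ times on average. Every other pull costs at least $\gamma$, which proves (9).

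For (a), let $V$ be the complement of one cluster and take $\gamma=\min\{1/8,K/(128B)\}$.

For (b), use the same $\gamma$ with $|V|=K/2$, and let the named arm be uniform outside $V$. It is optimal under $\theta$, so (9) applies. A uniformly random name lies outside $V$ with probability $1/2$. Some $\theta^k$ therefore has regret at least $\gamma T/8$ under a random name.

For (c), first let $q\ge K/T$ and take $\gamma=\frac18\sqrt{K/(qT)}$. Let cluster 1 consist of $m$ arms and let $V$ be its complement. Assign the arms of $V$ independently and uniformly to the hidden clusters $2,\dots,C$. For $\theta^k$, move arm $k$ to cluster 1. All these instances are 2-separated and have an optimal cluster of admissible size.

Before the move, each observed label of $k$ has probability at most $2/C$. After it, each has probability at least $q/C$. The law of the observed labels after the move is therefore at least $q/2$ times the law before it. By (9), either $\mathrm{Reg}(\theta)>\sqrt{qKT}/16$, or some $\theta^k$ has regret at least $q\gamma T/8=\sqrt{qKT}/64$.

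For the other two terms we may reveal the hidden clustering. We use the lower bound $\Omega(\sqrt{AT})$ for $2\le A\le T$ arms with means in $[1/2,3/4]$ (Auer et al. 2002). Equal clusters with constant means give $A=C$. Putting a hard $m$-armed instance in cluster 1, with mean $1/4$ elsewhere, gives $A=m$. Both families are strongly 2-separated. ∎

## 7 Conclusions

A bandit algorithm can exploit a good clustering at the optimal rate and lose only logarithmic factors when the clustering is irrelevant. The same holds for any side information that supports an elimination algorithm. For balanced clusterings, the optimal rate is also attainable under label noise of unknown level. Our results are theoretical and concern the classical bandit with a known horizon. We have not optimized the logarithmic factors, which are large.

Two questions remain open. 1) Can the overhead in Theorem 2 be reduced to a constant factor? 2) Under what conditions does the theorem extend to screening rules that read the trusted history, or to contextual bandits? In both settings a placebo can tell apart arms with similar means, so Lemma 3 does not apply.
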